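# Safe Piecewise i.i.d. Bandits: The Price of Safety Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise i.i.d. bandits in which the cumulative reward must always stay above a $(1-\alpha)$ fraction of the reward of an unknown, changing baseline arm. The existing bounds, due to Mukherjee (2022), require well-separated changepoints and pay for safety again at every changepoint. We show that neither is necessary. For $K$ arms with rewards in $[0,1]$, horizon $T$, $S\ge2$ stationary segments, baseline means at least $\mu$, and a polynomially small probability of violation, the minimax regret is

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KST}+\frac K\alpha+\frac1{\alpha\mu}\Big\}\Big).$$

The two safety terms do not depend on $S$. Our algorithm knows neither $S$ nor $\mu$, and it is safe with high probability on every fixed reward sequence. It wraps an arbitrary safety-oblivious policy, so it also yields a gap-dependent bound for global changepoints.

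## 1 Introduction

A retailer has a default recommendation and several untested alternatives. Management allows experiments as long as total sales never fall more than a few percent below what the default would have earned. Demand shifts without warning, and this affects the default too. Every shift calls for new experiments, so one might expect the retailer to save up for them anew each time. However, a shift that makes the default suboptimal is also a chance to beat it, and the proceeds can fund later experiments. We show that this effect removes the recurring cost.

Formally, there are arms $0,1,\dots,K$, and arm $0$ is the baseline. At round $t$ the learner pulls $I_t$ and observes only $X_{I_t}(t)\in[0,1]$. The vector of means changes at $G_T$ unknown rounds. Given $\alpha\in(0,1]$, the learner competes with the best arm of each round, subject to

$$\sum_{s=1}^tX_{I_s}(s)\ \ge\ (1-\alpha)\sum_{s=1}^tX_0(s)\qquad\text{for all }t\le T. \tag{1}$$

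Mukherjee (2022) introduced this problem and gave gap-dependent bounds for well-separated changepoints. Substituting a common value for all gaps, that paper obtains the rate

$$G_T\sqrt{KT\log T}+\frac{G_T\log T}{\alpha\mu_{0,\min}}, \tag{2}$$

where $\mu_{0,\min}$ is the smallest baseline mean. Its lower bound concerns a single changepoint.

There are three obstacles to a sharp result. **1)** The right side of (1) is unobserved whenever another arm is pulled, and old baseline samples may be out of date. **2)** Without separation, many segments end before a safe learner can identify their best arm. **3)** The budget that an unconstrained policy needs depends on $G_T$, which is unknown. With $S=G_T+1$, our contributions are the following.

1) We give an algorithm that satisfies (1) with probability $1-\delta$, with no assumption on the changes (Theorem 1).

2) We bound its regret (Theorem 2, Corollary 1). For $\delta\ge T^{-2}$ and arbitrary gaps and changepoints, the bound is of order
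$$\sqrt{KST\log T}\,\log(1+S)+\frac{K\log^2T}{\alpha}+\frac{\log T}{\alpha\mu_{0,\min}}.$$
Compared with (2), the leading term grows essentially as $\sqrt{G_T}$, and the safety terms do not grow with $G_T$.

3) We prove a lower bound that matches in all five parameters, up to logarithms (Theorem 3).

4) For separated global changepoints we prove a gap-dependent bound whose safety terms are smaller than those of Mukherjee (2022) by a factor of at least $K$, up to logarithms (Theorem 4).

## 2 Related Works

Two lines of work are relevant: non-stationary bandits and learning under a baseline constraint.

In the first line, EXP3.S (Auer et al., 2002) has regret $\widetilde O(\sqrt{KST})$ when $S$ is known. Detect-and-restart methods (Mukherjee and Maillard, 2019; Besson et al., 2022) do not need $S$, but they assume detectable changes. AdSwitch (Auer et al., 2019) needs neither. It launches random tests at many scales, as do Wei and Luo (2021) and Abbasi-Yadkori et al. (2023). Zhang (2026) extends the rate to oblivious adversaries, doubling a learning rate whenever random local tests have collected enough importance-weighted credit. Our algorithm also uses random multi-scale tests and credit-triggered doubling. None of these works imposes (1).

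In the second line, Wu et al. (2016) introduced conservative bandits. They showed that safety costs $\widetilde\Theta(K/(\alpha\mu_0))$ in the stationary case, with a lower bound for unit-variance Gaussian noise. For adversarial rewards and a known constant baseline, they bound the cost by $\widetilde O(K/(\alpha\mu_0)^2)$, against a fixed arm. Du et al. (2021) and Yang et al. (2022) give reductions from conservative to ordinary learning for stationary problems. Lattimore (2015) characterizes the cost of favoring one arm. Even-Dar et al. (2008) move away from a baseline in phases, and Müller et al. (2025) and Hu et al. (2026) extend this to bandits with a full-support baseline. All of these bound static regret. To our knowledge, the bounds of Mukherjee (2022) are the best available for our problem.

We borrow three further ideas. Risking only what has been won appears in Ganzfried and Sandholm (2015). Biasing importance-weighted estimates to obtain high-probability bounds is due to Auer et al. (2002). Our "tickets" are one-sided sequential tests in the style of Page (1954). The main new ingredient is a rent-and-priority rule under which these tests finance further exploration.

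**Notations:** Let $[K]=\{1,\dots,K\}$ and $[K]^+=[K]\cup\{0\}$, with $K\ge1$ and $T\ge3$. The reward vectors are independent across rounds, and their means $\mu_i(t)$ are fixed in advance. The means are constant on consecutive segments $\rho_0,\dots,\rho_{G_T}$. Put
$$\mu^*(t)=\max_{i\in[K]^+}\mu_i(t),\qquad \Delta_t=\mu^*(t)-\mu_0(t),\qquad R_T=\sum_{t=1}^T\big(\mu^*(t)-\mu_{I_t}(t)\big).$$
For $\delta\in(0,1)$ let $L=\log(T/\delta)\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3 Arbitrary Changepoints

In this section any set of arms may change at any time and by any amount. This covers both the local and the global setting of Mukherjee (2022).

### 3.1 Safe Reinvestment Algorithm

Safe Reinvestment (SRI) has a warm-up followed by stages $j=0,1,\dots$. Stage $j$ has the *stake* $B=B_j=2^{j+4}L$ and the parameter $\lambda=L/B\le1/16$.

In every round SRI chooses a candidate arm $J_t$ and a probability $q_t=1-p_t$. It draws $U_t$ uniformly from $(0,1)$ and sets $C_t=\mathbb 1\{U_t\le q_t\}$. It pulls $J_t$ if $C_t=1$ and the baseline otherwise. It then draws $\xi_t\sim\mathrm{Bernoulli}(X_{I_t}(t))$ and records

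$$D_t=\xi_t\Big[C_t(1-\lambda)-(1-C_t)\frac{q_t}{p_t}\Big(1+\frac\lambda{p_t}\Big)\Big],\qquad Y_t=D_t+\frac\alpha2\xi_t. \tag{3}$$

Here $D_t$ is a pessimistic estimate of the gain over the baseline, and $\alpha\xi_t/2$ accounts for the slack in (1). If $q_t=0$, then $D_t=0$ and $J_t$ is immaterial. The *ledger* $Z$ is the sum of $Y_t$ over the current stage.

> **Algorithm 1 (SRI).** Input: $T,\alpha,\delta$, a base policy $\mathcal A$ on $[K]^+$, and a threshold $b\ge32L/\alpha$.
>
> **Warm-up.** Use $q_t=0$ until $\sum_tY_t\ge3B_0$.
>
> **Stage $j$.** The stage ends as soon as $Z\ge4B_j$.
>
> 1. If $B_j<b$, use *earning mode* (Algorithm 2) for the whole stage.
> 2. Otherwise begin in *following mode*, creating a fresh copy of $\mathcal A$ if none is active. In each round take $J_t$ from the copy, set $p_t=16\lambda/\alpha\le1/2$, and give the copy the feedback $\xi_t\mathbb 1\{U_t\le1/2\}$.
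> 3. If $Z\le-B_j$ in following mode, the stage *fails*. Discard the copy and use earning mode for the rest of the stage.

A copy that is not discarded carries over to the next stage.

### 3.2 Earning Mode

Earning mode does not try to find the best arm in every segment. Its only purpose is to raise the ledger. It keeps a collection of *tickets* $(i,\theta,w)$, each with an arm $i$, a *rent* $\theta$ and an integer *capital* $w\ge1$. The collection is empty at the start of each earning period. Let

$$\gamma=\tfrac18\max\{\alpha,B/T\},\qquad M=\lceil\log_2(16T)\rceil,\qquad\Theta=\{2^{-1},\dots,2^{-M}\}.$$

> **Algorithm 2 (one earning round).** Choose one of two branches by a fair coin.
>
> **Search.** Draw $J_t$ uniformly from $[K]$ and set $q_t=\gamma$. If $C_t\xi_t=1$, create the ticket $(J_t,\theta,1)$, with $\theta$ uniform on $\Theta$.
>
> **Serve.** If there is no ticket, set $q_t=0$. Otherwise take the oldest ticket $(i,\theta,w)$ among those with the largest rent.
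>
> - With probability $\theta$, *pay rent*: set $q_t=0$ and decrease $w$ by one.
> - Otherwise *duel*: set $J_t=i$ and $q_t=\frac12-\lambda$. If $\xi_t=1$, increase $w$ by one when $C_t=1$ and decrease it by one when $C_t=0$.
>
> Delete the ticket if $w=0$.

A ticket is funded by the reward that created it, and it cannot lose back the rent it has paid. A ticket on a good arm with a suitable rent has a fair chance of lasting to the end of the segment. Other tickets may take its turns, but only if they pay at least as much rent. So the analysis never needs to know which ticket is being served.

### 3.3 Regret Analysis for SRI

**Theorem 1 (Safety).** *For every base policy and every fixed reward table in $[0,1]^{(K+1)\times T}$, SRI satisfies (1) with probability at least $1-\delta$. Hence it does so in every piecewise i.i.d. environment. The version of (1) with $\mu_i(s)$ in place of $X_i(s)$ also holds with probability at least $1-\delta$.*

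The base policy sees the *halved environment*, which has Bernoulli rewards with means $\mu_i(t)/2$. Let $\mathcal R$ be the maximum over $s$ of the expected regret, on rounds $s,\dots,T$ of the halved environment, of a copy of $\mathcal A$ started at round $s$. Put
$$\Psi=b+\mathcal R\log(2+\mathcal R/b).$$

**Theorem 2 (Regret).** *In every environment with $S$ segments, SRI satisfies*

$$\mathbb E[R_T]\lesssim\Psi+S+\sqrt{KS\log T\cdot\min\Big\{T\log(1+S),\frac\Psi\alpha\Big\}}+\frac{(K\log T+L)\log T}\alpha+\frac L{\alpha\mu_{0,\min}}.$$

The first term comes from the base policy. The second and third come from segments that earning mode misses. The fourth is a fixed cost for each of the $O(\log T)$ stages, and the last is the warm-up.

**Corollary 1 (Gap-independent bound).** *Let $\mathcal A$ be AdSwitch, $\delta\ge T^{-2}$ and $b=\max\{32L/\alpha,\sqrt{KT\log T}\}$. Then in every environment with $S$ segments,*

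$$\mathbb E[R_T]\lesssim\sqrt{KST\log T}\,\log(1+S)+\frac{K\log^2T}\alpha+\frac{\log T}{\alpha\mu_{0,\min}}.$$

For example, fix $K$ and $\mu_{0,\min}$, and take $G_T=1/\alpha=\sqrt T$. Each term of (2) is then at least linear in $T$, while Corollary 1 gives $\widetilde O(T^{3/4})$. Note also that $K$ and $1/\mu_{0,\min}$ add. Their product in the lower bound of Wu et al. (2016), which Mukherjee (2022) reuses, relies on noise whose variance does not shrink with the mean.

**Theorem 3 (Lower Bound).** *Let $\alpha,\mu\in(0,1/2]$, $2\le S\le T$ and $\delta\le1/(2T)$. Suppose a policy satisfies (1) with probability at least $1-\delta$ in every environment with at most $S$ segments and $\mu_{0,\min}\ge\mu$. Then in one of these environments,*

$$\mathbb E[R_T]\gtrsim\min\Big\{T,\ \sqrt{KST}+\frac K\alpha+\frac1{\alpha\mu}\Big\}.$$

For $T^{-2}\le\delta\le1/(2T)$, Corollary 1 and Theorem 3 give the minimax rate stated in the abstract. In particular, the term $K/\alpha$, which does not appear in (2), cannot be avoided in the worst case.

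## 4 Global Changepoints

Now suppose that all arms change at every changepoint. Let $\mu_{i,g}$ and $\Delta^{opt}_{i,g}$ be the mean and the optimality gap of arm $i$ on $\rho_g$. Put $c_0=\infty$, and for $g\ge1$ put
$$c_g=\min_{i\in[K]^+}|\mu_{i,g}-\mu_{i,g-1}|,\qquad n_g=\lfloor800\log T/c_g^2\rfloor+1.$$

**Assumption 1 (Separation).** *We have $c_g>0$ for all $g$, and $|\rho_g|\ge6(K+1)n_g$ for $1\le g<G_T$.*

Unlike the separation condition of Mukherjee (2022), this one involves neither $\alpha$ nor the size of the baseline mean.

### 4.1 A Base Policy That Can Start at Any Round

SRI may create a copy just before a changepoint, too late for the copy to detect it. We therefore add doubling epochs to the confidence-based scan of Mukherjee and Maillard (2019). A *window* $W$ is a nonempty set of consecutive pulls of one arm. It has empirical mean $\hat\mu_W$ and width $\beta_W=\sqrt{2\log T/|W|}$.

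> **Algorithm 3 (Epoch-UCB).** Time is divided into episodes, and each episode into epochs of levels $m=0,1,\dots$.
>
> 1. The index $\mathrm{UCB}_i$ is the minimum of $\hat\mu_W+3\beta_W$ over the windows of arm $i$ in the current epoch, or $\infty$ if there are none. Pull an arm with the largest index.
> 2. If two windows of one arm in the current episode satisfy $|\hat\mu_W-\hat\mu_{W'}|>\beta_W+\beta_{W'}$, raise an *alarm* and start a new episode.
> 3. Otherwise, if some arm has $2^m$ pulls in the current epoch, start the next epoch.

### 4.2 Regret Analysis for Global Changepoints

Define
$$\mathcal H=\sum_{g=0}^{G_T}\ \sum_{i:\Delta^{opt}_{i,g}>0}\Big(\frac1{\Delta^{opt}_{i,g}}+\frac{\Delta^{opt}_{i,g}}{c_g^2}\Big).$$

**Theorem 4 (Gap-dependent bound).** *Let $\mathcal A$ be Epoch-UCB, $\delta\ge T^{-2}$ and $b=32L/\alpha$. Under Assumption 1, SRI satisfies*

$$\mathbb E[R_T]\lesssim\mathcal H\log^3T+\frac{K(S+\log T)\log T}\alpha+\frac{\log T}{\alpha\mu_{0,\min}}.$$

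The quantity $\mathcal H$ corresponds to the sum of the terms $H^{(1)}$ and $H^{(2)}$ in Theorem 2 of Mukherjee (2022). On this part we lose a factor $\log^2T$. The safety term of that theorem is, up to a logarithm, $K\sum_g(\alpha\mu_{0,g})^{-1}\sum_{i=1}^KH^{(3)}_{i,g}$, where each $H^{(3)}_{i,g}\ge1$ is a ratio of gaps. Theorem 4 removes these ratios and one factor of $K$, and it pays the inverse baseline mean only once.

## 5 Conclusion and Future Works

We determined the minimax regret of safe piecewise i.i.d. bandits up to logarithms. When gains over the baseline are reinvested, the additive cost of safety does not grow with the number of changepoints. The exact logarithmic factors remain open, as does the case of an unknown horizon. We have not optimized constants or evaluated SRI empirically.

## A Appendix

### A.1 Probability Tools and Previous Results

We write $\mathbb E_t$ for expectation given the past and the choice of $(J_t,q_t)$. Besides the inequalities of Hoeffding and Pinsker, we use two known results. Lemmas 1–4 are proved in A.6.

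**Proposition 1 (Ville's inequality).** *A nonnegative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.*

**Proposition 2 (Auer et al., 2019, Theorem 1).** *Consider $k\ge2$ arms with rewards in $[0,1]$, horizon $T$, and means that are fixed in advance and form at most $S$ stationary segments. AdSwitch, which is given $T$ but not $S$, has expected regret $O(\sqrt{kST\log T})$.*

### A.2 Proof of Safety (Theorem 1)

A fixed table is an environment with deterministic rewards, so it suffices to prove the statement about means.

**Step 1 (Good events).** Apply Lemma 2 and Proposition 1 within stage $j$. Except with probability $e^{-L}$, all partial sums over that stage satisfy
$$\sum\big(\mu_{I_t}(t)-\mu_0(t)\big)\ge\sum D_t-L/\lambda=\sum D_t-B_j.$$
Also $\mathbb E_t\exp(\xi_t/2-\mu_{I_t}(t))\le1$, because $e^{1/2}-1\le1$. So, except with probability $e^{-L}$,
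$$\sum_{s\le t}\mu_{I_s}(s)\ge\frac12\sum_{s\le t}\xi_s-L\qquad\text{for all }t.$$
By Lemma 1 there are at most $\log_2T$ stages. All these events therefore hold together with probability at least $1-Te^{-L}=1-\delta$.

**Step 2 (Accounting).** The constraint is trivial during the warm-up. Let $t$ lie in stage $j$. The warm-up contributes at least $3B_0$ to $\sum_{s\le t}Y_s$, and each completed stage $i$ contributes at least $4B_i$. The current stage contributes at least $-\frac32B_j$ by Lemma 1. Thus

$$\sum_{s\le t}\big((1+\alpha)\mu_{I_s}(s)-\mu_0(s)\big)\ge\sum_{s\le t}Y_s-\sum_{i\le j}B_i-L\ge3B_0+3\sum_{i<j}B_i-\tfrac52B_j-L=\tfrac12B_j-L>0.$$

Since $1/(1+\alpha)\ge1-\alpha$, the constraint holds. ∎

### A.3 Proof of the Regret Bound (Theorem 2)

**Step 1 (Warm-up).** If the warm-up lasts $\tau$ rounds, then $\mu_{0,\min}\mathbb E[\tau]\le\mathbb E\sum_{t\le\tau}\xi_t\le96L/\alpha+1$. Its expected regret is therefore $O(L/(\alpha\mu_{0,\min}))$.

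**Step 2 (Copies of the base policy).** Let $r_t=\mu^*(t)-\mu_{J_t}(t)\ge0$. Let $Q_k$ be the sum of $r_t$ over the rounds in which the $k$-th copy is active.

In following mode $q_t\ge1/2$. So, given the past and $J_t$, the feedback is Bernoulli with mean $\mu_{J_t}(t)/2$, whatever the stage. For the analysis, continue each discarded copy to round $T$ on simulated feedback with this law. Conditionally on the history at its creation, the copy is then a fresh run in the halved environment. Since $r_t\ge0$, the conditional expectation of $Q_k$ is at most $2\mathcal R$.

Call a failure at stake $B$ *spurious* if $\sum r_t<B/4$ over the following rounds of that stage. By Lemma 3(b), each stage has a spurious failure with probability at most $1/T$. By Lemma 1, the possible stakes sum to at most $T$. Hence the expected number of spurious failures and the expected sum of their stakes are both at most $1$.

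The $k$-th copy only runs at stakes of at least $2^{k-1}b$. If it fails non-spuriously, then $Q_k\ge2^{k-3}b$. By Markov's inequality, the expected number of copies is at most
$$2+\sum_{k\ge1}\min\Big\{1,\frac{16\mathcal R}{2^kb}\Big\}\lesssim\log(2+\mathcal R/b).$$
It follows that $\mathbb E\sum_kQ_k\lesssim\Psi$. By Lemma 3(a), the expected regret of all following rounds is $O(\Psi+L\log T/\alpha)$.

**Step 3 (Stakes of the earning periods).** Let $\mathcal J$ be the set of stages that contain an earning period, and let $\Sigma=\sum_{j\in\mathcal J}B_j$. Each such stage either has $B_j<b$ or has failed. So

$$\mathbb E[\Sigma]\le2b+4\,\mathbb E\sum_kQ_k+1\lesssim\Psi. \tag{4}$$

For $y>0$ we have $\log(1+y)-\log(1+y/2)\ge\frac{y/2}{1+y}\ge\frac14\min\{1,y\}$. Sum this with $y=B_j/(\alpha T)$ over all $j\le\max\mathcal J$. The left sides telescope, and the largest stake is at most $\Sigma$. With $x=\Psi/(\alpha T)$, Jensen's inequality and (4) give

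$$\mathbb E\sum_{j\in\mathcal J}\min\Big\{1,\frac{B_j}{\alpha T}\Big\}\le4\,\mathbb E\log\Big(1+\frac\Sigma{\alpha T}\Big)\lesssim\log(1+x). \tag{5}$$

**Step 4 (Regret in earning mode).** The regret of round $t$ is $\Delta_t+(\mu_0(t)-\mu_{I_t}(t))$. By (3),
$$\mathbb E_t[D_t]\le q_t\big(\mu_{J_t}(t)-\mu_0(t)\big)=\mathbb E_t\big[\mu_{I_t}(t)-\mu_0(t)\big].$$
By Lemma 1, the terms $\mu_0(t)-\mu_{I_t}(t)$ therefore contribute at most $7\,\mathbb E[\Sigma]$ in expectation.

Fix $h>0$, and let $e_t$ be the last round of the segment containing $t$. Call $t$ *early* if
$$(e_t-t)\Delta_t\ge h\quad\text{and}\quad\Delta_t\ge1/T. \tag{6}$$
In each segment, the rounds that violate the first condition have $\sum\Delta_t\le h+1$. So all non-early rounds together have $\sum\Delta_t\le(h+1)S+1$.

For the early rounds we use Lemma 4. Its parameter $\Lambda=4KM/\gamma$ satisfies
$$\Lambda\le32KM/\alpha,\qquad\Lambda B=32KMT\min\{1,B/(\alpha T)\}.$$
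Sum over the at most $\log_2T$ stages, and use (4), (5) and $M\lesssim\log T$. The expected regret of all earning rounds is at most a constant times

$$\Psi+S+\frac{(K\log T+L)\log T}\alpha+hS+\frac{KT\log T\,\log(1+x)}h.$$

**Step 5 (Combining).** The best $h$ makes the last two terms equal to $\Gamma=\sqrt{KST\log T\,\log(1+x)}$.

If $x\le S^2$, then $\log(1+x)\le\min\{2\log(1+S),x\}$. So $\Gamma$ is at most $\sqrt2$ times the square-root term of the theorem.

If $x>S^2$, then $S\log(1+x)\le\sqrt x\cdot\sqrt x=x$. So $\Gamma\le\sqrt{\Psi K\log T/\alpha}\le\Psi+K\log T/\alpha$.

Adding Steps 1 and 2 completes the proof. ∎

### A.4 Proof of Corollary 1

Give every copy the horizon $T$. For a copy started at round $s$, extend the last segment so that $T$ rounds are available. This adds no changepoint and can only increase the regret. Proposition 2 then gives $\mathcal R\lesssim\sqrt{KST\log T}$. Hence $\mathcal R/b\lesssim\sqrt S$ and
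$$\Psi\lesssim L/\alpha+\sqrt{KST\log T}\,\log(1+S).$$
Substitute this into Theorem 2, and use $L\le3\log T$ and $S\le\sqrt{ST}$. ∎

### A.5 Proof of the Gap-dependent Bound (Theorem 4)

Start Epoch-UCB at an arbitrary round $s$ of the halved environment, whose means are $\nu_{i,g}=\mu_{i,g}/2$.

**Step 1 (Good event).** Apply Hoeffding's inequality with a union bound over the first round and the size of a window. With probability at least $1-2/T^2$, every window $W$ of an arm $i$ inside a single segment $\rho_g$ satisfies $|\hat\mu_W-\nu_{i,g}|\le\beta_W$. We work on this event.

Let $t_g$ be the first round of $\rho_g$. For $t_g>s$, let $E_g$ be the epoch containing $t_g$. Call $E_g$ *long* if its level $m$ satisfies $2^m>2n_g$, and *short* otherwise. Let $(\mathrm P_g)$ be the following statement: if $E_g$ has a predecessor in its episode, then that predecessor lies inside $\rho_{g-1}$.

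**Step 2 (Detection).** Suppose that $(\mathrm P_g)$ holds and $E_g$ is long. We claim that the episode of $E_g$ contains at most $2n_g$ pulls of each arm in $\rho_g$. Write $n=n_g$ and $\beta=\sqrt{2\log T/n}<c_g/20$.

Suppose the claim is false. Then some arm $i$ has $n+1$ pulls in $\rho_g$ within one epoch of this episode. Indeed, if at most two of the episode's epochs meet $\rho_g$, this follows by pigeonhole. Otherwise a complete epoch of level $m+1$ lies in $\rho_g$. Let $W_i$ consist of the first $n$ of these pulls.

Let $k$ be the arm pulled in the last round of the predecessor of $E_g$. It has $2^{m-1}-1\ge n$ earlier pulls in that epoch. Let $W_k$ be a window of $n$ of them. In that round $\mathrm{UCB}_i\le\mathrm{UCB}_k$, so arm $i$ has a window $W$ in that epoch, and hence in $\rho_{g-1}$, with
$$\hat\mu_W+3\beta_W\le\hat\mu_{W_k}+3\beta. \tag{7}$$

Now consider the pull of $i$ that follows $W_i$. The episode has had no alarm, so at this round
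$$\hat\mu_{W_i}+3\beta\ge\mathrm{UCB}_i\ge\mathrm{UCB}_k\ge\hat\mu_{W_k}-\beta.$$
For the same reason $|\hat\mu_W-\hat\mu_{W_i}|\le\beta_W+\beta$. Therefore $\hat\mu_W+\beta_W\ge\hat\mu_{W_k}-5\beta$, and (7) gives $\beta_W\le4\beta$. But then
$$c_g/2\le|\nu_{i,g}-\nu_{i,g-1}|\le2\beta_W+2\beta\le10\beta<c_g/2,$$
a contradiction.

**Step 3 (Induction).** The statement $(\mathrm P_g)$ is trivial for the first changepoint after $s$. Assume it for some $g<G_T$.

If $E_g$ is long, Step 2 and Assumption 1 force an alarm in $\rho_g$. The episode of $E_{g+1}$ then starts after $t_g$. If $E_g$ is short, then $E_g$ and the next epoch together last at most $6(K+1)n_g$ rounds, so both end in $\rho_g$. In either case $(\mathrm P_{g+1})$ follows.

Consequently, whether $E_g$ is long or short, each arm has at most $2n_g$ pulls in $E_g\cap\rho_g$.

**Step 4 (Regret).** Every other epoch that meets $\rho_g$ starts in $\rho_g$. During $\rho_g$, an optimal arm then has index at least its mean. An arm $i$ with $n$ pulls in the epoch has index at most $\nu_{i,g}+4\sqrt{2\log T/n}$. So such an epoch pulls a suboptimal arm $i$ at most $1+128\log T/(\Delta^{opt}_{i,g})^2$ times in $\rho_g$.

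An episode that starts in $\rho_g$ raises no alarm there. Hence $\rho_g$ meets at most two episodes, and $O(\log T)$ epochs. Summing over segments and adding the bad event gives $\mathcal R\lesssim\mathcal H\log^2T+1$.

Since $\mathcal R\le T$, we get $\Psi\lesssim\mathcal H\log^3T+\log T/\alpha$. Now apply Theorem 2 with $\sqrt{KS\Psi\log T/\alpha}\le\Psi+KS\log T/\alpha$. ∎

### A.6 Support Lemmas

When a single round is considered we drop the index $t$, and we put
$$u=\lambda/p,\qquad v=qu(1+u).$$
Thus $\lambda=pu$ and $pv=q\lambda(1+u)$, and $\lambda D=-v\xi$ when $C=0$. In following mode $u=\alpha/16$. In earning mode $p\ge1/2$, because $\gamma\le1/8$ by Lemma 1. So $u\le1/8$ in both modes.

#### A.6.1 Pathwise Bounds on the Ledger

**Lemma 1.** *Every stage that is reached has $B\le T/2$. Hence $\gamma\le1/8$, and there are at most $\log_2T$ stages. Throughout a stage, $-\frac32B\le Z\le4B+\frac32$. In an earning period, let $P$ be the number of rent payments and let $V=\sum\xi_t$. Then*
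$$P\le12B,\qquad V\le24B/\alpha,\qquad\sum D_t\ge-7B.$$

*Proof.* Always $Y_t\le3/2$, which gives the upper bound on $Z$. When stage $j$ begins, the sum of all previous $Y_t$ is at least $3B_0+4\sum_{i<j}B_i\ge3B_j$. So $B_j\le T/2$.

A following round lowers $Z$ by at most $(1+u)/p=(1+u)uB/L\le B/4$. Therefore $Z\ge-\frac54B$ in following mode and at the start of an earning period.

In earning mode, let $F$ be the total capital plus the number of rent payments so far. Paying rent leaves $F$ unchanged and has $D_t=0$. Only three kinds of round have $D_t\neq0$ or change $F$.

- A ticket is created or wins a duel. Then $F$ rises by one and $D_t=1-\lambda$.
- A ticket loses a duel. Then $F$ falls by one and $D_t\ge-\frac{1-2\lambda}{1+2\lambda}(1+2\lambda)\ge-(1-\lambda)$.
- A search round has $C_t=0$ and $\xi_t=1$. Then $F$ is unchanged and $D_t\ge-\frac87\cdot\frac98\gamma\ge-2\gamma$.

Since $F\ge P$ and $V\le T$, every initial part of the period satisfies
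$$\sum D_t\ge(1-\lambda)F-2\gamma V\ge\frac P2-\frac\alpha4V-\frac B4,\qquad\sum Y_t\ge\frac P2+\frac\alpha4V-\frac B4.$$
The second inequality gives $Z\ge-\frac32B$. Together with $\sum Y_t\le4B+\frac32+\frac54B$ and $B\ge16$, it also gives $\frac P2+\frac\alpha4V\le6B$. The remaining claims follow. ∎

#### A.6.2 The Estimate Is Pessimistic

**Lemma 2.** *In every round of a stage, $\mathbb E_t\exp\big(\lambda(D_t-\mu_{I_t}(t)+\mu_0(t))\big)\le1$.*

*Proof.* Since $e^{\lambda-\lambda^2}\le1+\lambda$, we have $\mathbb E_t[e^{\lambda(1-\lambda)\xi}\mid C=1]\le1+\lambda\mu_J\le e^{\lambda\mu_J}$. So, given $C=1$, the expectation in the lemma is at most $e^{\lambda\mu_0}\le1+\mu_0(e^\lambda-1)$. Given $C=0$, it equals $1+\mu_0(e^{-v}-1)$. Finally, using $(1+u)^2\le2$,
$$q(e^\lambda-1)+p(e^{-v}-1)\le q\lambda+q\lambda^2-pv+\tfrac12pv^2\le q\lambda u\,(p-1+q)=0.\qquad∎$$

#### A.6.3 Following Mode

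**Lemma 3.** *Condition on the history at the start of a stage with $B\ge b$. Take all sums over its following rounds, and let $r_t=\mu^*(t)-\mu_{J_t}(t)$.*

*(a) The expected regret of these rounds is at most $\mathbb E\sum r_t+160L/\alpha$.*

*(b) The probability that the stage fails with $\sum r_t<B/4$ is at most $e^{-L}$.*

*Proof.* Here $\alpha/2=8u$, $u\le1/16$ and $\lambda\le u/2$.

(a) By (3),
$$\mathbb E_t[Y]\ge q\big[(1+8u-\lambda)\mu_J-(1+u)\mu_0\big]\ge q(1+u)(\mu_J-\mu_0).$$
So the expected regret of the round is
$$r+p(\mu_J-\mu_0)\le r+\frac p{q(1+u)}\mathbb E_t[Y].$$
The coefficient of $\mathbb E_t[Y]$ is constant over these rounds and lies in $(0,2p]$. By Lemma 1, $\sum Y_t\le5B$. The extra regret is therefore at most $10pB=160L/\alpha$.

(b) If $C\xi=1$, then $Y\ge1+5u$. Using $(1+5u)^2\le2$,
$$1-e^{-2\lambda Y}\ge2\lambda\big[(1+5u)-\lambda(1+5u)^2\big]\ge2\lambda(1+4u).$$
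If $C=0$ and $\xi=1$, then $-2\lambda Y\le2v\le1$, and
$$p(e^{2v}-1)\le2pv(1+2v)\le2q\lambda(1+u)(1+2u+2u^2)\le2q\lambda(1+4u).$$
Otherwise $Y=0$. Since $\mu_0-\mu_J\le r$ and $r\ge0$,
$$\mathbb E_t[e^{-2\lambda Y}]\le1+2q\lambda(1+4u)(\mu_0-\mu_J)\le e^{4\lambda r}.$$
Thus $\exp(-2\lambda\sum(Y_t+2r_t))$ is a supermartingale. On the event in (b) we have $\sum(Y_t+2r_t)<-B/2$, so the supermartingale exceeds $e^{\lambda B}=e^L$. Apply Proposition 1. ∎

#### A.6.4 Earning Mode

The next lemma is the key step. Its bound does not involve the number of segments.

**Lemma 4.** *Condition on the history at the start of an earning period with stake $B$, and let $\Lambda=4KM/\gamma$. For every $h>0$, the sum of $\Delta_t$ over the early rounds of the period, defined in (6), has expectation at most a constant times*
$$B+\frac L\alpha+\Lambda+\frac{\Lambda B}h.$$

*Proof.* All sums are over rounds of the period.

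**Step 1 (Small gaps).** Call $t$ *relevant* if $\Delta_t\ge\max\{32\lambda\mu_0(t),1/T\}$. An early round that is not relevant has $\Delta_t<32\lambda\mu_0(t)$. Since $p_t\ge1/2$, Lemma 1 gives $\mathbb E\sum\mu_0(t)\le2\,\mathbb E[V]\le48B/\alpha$. These rounds therefore contribute $O(\lambda B/\alpha)=O(L/\alpha)$.

**Step 2 (Covered rounds).** For relevant $t$, let $\theta_t$ be the element of $\Theta$ in $(\Delta_t/32,\Delta_t/16]$. Within the period, both relevance and $\theta_t$ depend only on the segment of $t$.

Call a relevant round *covered* if some ticket has rent at least $\theta_t$ when the round begins. By the priority rule, rent is then paid with conditional probability at least $\theta_t/2\ge\Delta_t/64$. Let $A$ be the sum of $\Delta_t$ over all covered rounds, early or not. By Lemma 1,
$$\mathbb E[A]\le64\,\mathbb E[P]\le768B. \tag{8}$$

**Step 3 (Hits).** Call a round *open* if it is early, relevant and not covered. This is determined before the round begins. Fix an open round $t$ and an optimal arm $i^*$ of its segment. Since $\Delta_t>0$, we have $i^*\in[K]$.

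Call $t$ a *hit* if the ticket $(i^*,\theta_t,1)$ is created at $t$ and is still alive when the segment or the period ends, whichever comes first. Given the past, this ticket is created with probability $\gamma\mu^*/(2KM)$.

Its capital changes only when it is served. Each time it is served in this segment, the capital rises with probability $a$ and falls with probability $d$, where
$$a=(1-\theta_t)\big(\tfrac12-\lambda\big)\mu^*,\qquad d=\theta_t+(1-\theta_t)\big(\tfrac12+\lambda\big)\mu_0.$$
Relevance and $\lambda\le1/16$ give $\lambda(\Delta_t+2\mu_0)\le\Delta_t/8$. Hence
$$a-d=(1-\theta_t)\Big(\frac{\Delta_t}2-\lambda(\Delta_t+2\mu_0)\Big)-\theta_t\ge\Big(\frac{15}{16}\cdot\frac38-\frac1{16}\Big)\Delta_t\ge\frac{\Delta_t}4.$$

Stop the process $(d/a)^w$ when the ticket dies or when the segment or period ends. The stopped process is a bounded martingale. So the ticket survives with probability at least $1-d/a\ge\Delta_t/(2\mu^*)$. Given the past, an open round is therefore a hit with probability at least $\Delta_t/\Lambda$. By linearity of expectation,
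$$\mathbb E\sum_{t\text{ open}}\Delta_t\le\Lambda\,\mathbb E[\#\text{hits}]. \tag{9}$$

**Step 4 (Counting hits).** After a hit at $t$, all later rounds of the period in the same segment are covered. So different hits lie in different segments. If $t$ is not the last hit, the period contains all of $t+1,\dots,e_t$. These rounds contribute $(e_t-t)\Delta_t\ge h$ to $A$. Hence $\#\text{hits}\le1+A/h$ on every sample path. By (8) and (9),
$$\mathbb E\sum_{t\text{ open}}\Delta_t\le\Lambda\,(1+768B/h).$$
Every early round is non-relevant, covered or open, so the lemma follows. ∎

### A.7 Proof of the Lower Bound (Theorem 3)

It suffices to prove each of the three terms, truncated at $T$, separately.

**Step 1 (The term $\sqrt{KST}$).** This is the argument of Auer et al. (2002), repeated on $S$ blocks of length $n=\lfloor T/S\rfloor$. Leftover rounds keep the means of the last block. Let $k=K+1$ and $\varepsilon=\frac18\min\{1,\sqrt{k/n}\}$. In each block, independently choose a uniformly random arm to be Bernoulli$(\frac12+\varepsilon)$. All other arms are Bernoulli$(\frac12)$.

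Condition on the history before a block, and let $N_i$ count the pulls of arm $i$ in the block. Let $\mathbb E^{i}$ refer to the choice of arm $i$, and $\mathbb E^{\circ}$ to all arms being fair. Since $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$, the chain rule and Pinsker's inequality give
$$\mathbb E^{i}[N_i]\le\mathbb E^\circ[N_i]+n\varepsilon\sqrt{2\,\mathbb E^\circ[N_i]}.$$
The average over $i$ is at most $n/k+n\varepsilon\sqrt{2n/k}\le3n/4$. Each block thus costs at least $n\varepsilon/4$. The total is at least $\frac1{64}\min\{T,\sqrt{KST}\}$.

**Step 2 (The term $K/\alpha$).** Let $n=\min\{T,\lfloor K/(2\alpha)\rfloor\}$. Suppose the baseline always pays $1/2$ and all other arms pay $0$. Then (1) allows at most $\alpha n\le K/2$ non-baseline pulls in the first $n$ rounds. So some arm $i\in[K]$ is not pulled in these rounds with probability at least $(1-\delta)/2\ge1/4$.

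Now change the reward of arm $i$ to $1$. The probability that it is not pulled in the first $n$ rounds stays the same. So the regret is at least $n/8\gtrsim\min\{T,K/\alpha\}$.

**Step 3 (The term $1/(\alpha\mu)$).** Let $n=\min\{T,\lceil1/(2\alpha\mu)\rceil\}$. In the environment $\mathcal E$, the baseline always pays $\mu$ and all other arms pay $1$. Let $\sigma$ be the first round with a non-baseline pull.

For $t\le n$, let $\mathcal E_t$ agree with $\mathcal E$ before round $t$. From round $t$ on, its baseline pays $1$ and its other arms pay $0$. It has at most two segments. The event $\{\sigma=t\}$ has the same probability under $\mathcal E$ and $\mathcal E_t$. Under $\mathcal E_t$ this event violates (1) at round $t$, because $\alpha\mu(t-1)<\frac12\le1-\alpha$.

Hence under $\mathcal E$ we have $\mathbb P(\sigma\le n)\le n\delta\le1/2$. The regret is therefore at least $n(1-\mu)/2\gtrsim\min\{T,1/(\alpha\mu)\}$. ∎
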